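# Polynomial-Time Resolving for Markov Decision Processes with Function Approximations under Pushforward Coverability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic goal of approximate dynamic programming is to compute a good policy whenever the basis functions can approximate the optimal value function. We achieve this goal for Markov decision processes (MDPs) whose transition laws have density at most $C$ with respect to some probability measure, which need not be known. This condition is called pushforward coverability. Our algorithm resolves a linear program (LP) at each decision and adds one constraint per round. Its running time is polynomial, and its number of simulator queries is nearly linear in $C$. If the basis functions approximate the optimal value function within $\eta$, then the output policy loses at most $2\gamma\eta/(1-\gamma)+\epsilon$, where $\gamma$ is the discount factor. Up to $\epsilon$, this is the classical guarantee for a decision maker who is handed the best weights. We assume no Bellman completeness, action gap, nondegeneracy or sampling distribution. We complement this with a hardness result. Assuming local pseudorandom generators, no polynomial-time algorithm exists if the condition is weakened to coverability, or if the basis functions represent the optimal action-value function instead. Both statements hold even when $\eta=0$.

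## 1. Introduction

Markov decision processes model sequential decisions in inventory control, queueing, robotics and many other fields. Their state spaces are usually too large to enumerate, so the value function is replaced by a linear combination of basis functions. The hope is that good basis functions and a simulator are enough to compute a good policy.

Approximate linear programming (ALP) is the classical route to such a guarantee (de Farias and Van Roy 2003, 2004). Its analysis asks for constraints sampled according to an optimal policy, and for state-relevance weights that reflect the policy it will output. Neither is available in advance. Some further condition is unavoidable, because an exactly linear optimal value function can still require exponentially many queries (Weisz et al. 2022). In this paper we give an efficient LP method whose cost depends on a single parameter of the dynamics. That parameter does not enter the approximation error.

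### 1.1. Main Results and Contributions

Let $d$ be the number of basis functions, let $\mathcal A$ be the action set, and let $H=1/(1-\gamma)$.

**A polynomial-time resolving algorithm.** With $\widetilde O(C|\mathcal A|d^2H^9/\epsilon^4)$ queries and polynomial time, our algorithm returns a policy $\bar\pi$ that satisfies, with high probability,
$$
V^{\bar\pi}(\mu_1)\le V^{\pi}(\mu_1)+\frac{2\gamma}{1-\gamma}\,\eta_\pi+\epsilon\qquad\text{for every stationary policy }\pi. \tag{1}
$$
Here $\mu_1$ is the initial distribution, and $\eta_\pi$ is the uniform error with which bounded weights approximate $V^\pi$ (Theorem 2 and Corollary 1). The algorithm knows neither $C$ nor $\eta_\pi$, and the coefficient of $\eta_\pi$ involves neither $C$ nor $d$. Every MDP whose transition kernel has rank $r$ satisfies the condition with $C=r$, whether or not the basis functions are related to the factorization. The linear dependence on $C$ cannot be improved (Proposition 1).

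**The limit of efficient computation.** Coverability is the weaker condition that bounds only the state distributions generated by policies. We show that it does not suffice for polynomial time, under a cryptographic assumption (Theorem 3). The same construction shows that pushforward coverability does not suffice when $Q^*$, rather than $V^*$, is linear.

**Comparison to Mhammedi et al. (2024).** This is the closest earlier work. For finite horizons, they show that coverability and realizability of $Q^*$ allow polynomially many simulator queries, through a computationally inefficient algorithm. Their efficient algorithm, RVFS, uses pushforward coverability. It also needs either realizability of $V^*$ with a positive action gap, or realizability of $V^\pi$ for all policies. Theorem 2 removes the gap and needs to approximate only one value function. Theorem 3 shows that their first result has no polynomial-time counterpart, even for linear classes.

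**Comparison to Jiang et al. (2025).** Their adaptive resolving method is the starting point of this paper. It attains an instance-dependent $\widetilde O(1/N)$ error in a finite, nondegenerate ALP for the *expectation* of its output. Their policy bound further requires exact realizability, all constraints of the ALP, the true kernel, and concentrability relative to the chosen weights. We bound the cost of the policy actually returned and need none of these. Our dependence on $\epsilon$ is worse than theirs, but it refers to a different quantity.

### 1.2. Related Works

**Planning with function approximation.** Fitted value iteration needs a class that is nearly closed under Bellman updates (Munos and Szepesvári 2008). Shariff and Szepesvári (2020) need only approximate $V^*$, but they are given core states whose features generate all other features. TensorPlan competes with every deterministic policy that has a linear value function, at a query cost exponential in $|\mathcal A|$ (Weisz et al. 2021a). Bounded transition densities appear in Rust (1997), where the densities are known, and in Xie and Jiang (2021), where data from a dominating measure are given.

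Our algorithm descends from real-time dynamic programming (Barto et al. 1995) and from the optimistic constraint propagation of Wen and Van Roy (2013) for deterministic systems. Its analysis uses the potential argument of Xie et al. (2023); see also Block et al. (2024). We apply that argument to pairs of a state and a value level, which is what prevents errors from compounding over Bellman updates.

**Computational hardness.** Kane et al. (2022) prove hardness for linear optimal value functions without any coverage condition. Golowich et al. (2024) and Rohatgi and Foster (2025) use cryptography to separate exploration from regression. Our construction borrows the geometrically shrinking values of Weisz et al. (2021b), the low-degree approximation idea of Daniely (2016), and the use of local generators in Daniely and Vardi (2021).

## 2. Preliminaries

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a known cost $c:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $P$. The discount factor is $\gamma\in(0,1)$. The value of a policy is
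$$V^\pi(s)=\mathbb E^\pi\Big[\sum_{k\ge0}\gamma^kc(s_k,a_k)\,\Big|\,s_0=s\Big]\in[0,H].$$
Write $Pf(s,a)=\int f\,dP(\cdot|s,a)$ and $f(\mu_1)=\int f\,d\mu_1$. The optimal value $V^*$ is the unique bounded fixed point of
$$\mathcal Tf(s)=\min_{a\in\mathcal A}\{c(s,a)+\gamma Pf(s,a)\},$$
and $Q^*=c+\gamma PV^*$.

**Assumption 1 (Simulator).** We can sample from $\mu_1$. For any previously observed state $s$ and any action $a$, we can draw an independent sample from $P(\cdot|s,a)$.

A generative model provides this access. Since $P$ is unknown, a policy may also use the simulator for one-step lookahead, as in Weisz et al. (2021a).

### 2.1. Function Approximation and the Reversed Bellman Inequality

We are given basis functions $\phi:\mathcal S\to[-1,1]^d$ with $\phi_1\equiv1$, and a bound $B\ge H$. Let
$$f_x(s)=\phi(s)^\top x,\qquad X_1=\{x\in\mathbb R^d:\|x\|_1\le B\}.$$
The ALP maximizes over functions with $f_x\le\mathcal Tf_x$, which lie below $V^*$. Our benchmark reverses this inequality:
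$$
X^\circ=\{x\in X_1:\ \mathcal Tf_x\le f_x\le3H\},\qquad V^{\rm UB}=\inf_{x\in X^\circ}(\mathcal Tf_x)(\mu_1). \tag{2}
$$
The set $X^\circ$ contains $He_1$, the weight vector of the constant function $H$. Every $x\in X^\circ$ satisfies $f_x\ge V^*\ge0$, by monotonicity of $\mathcal T$. Problem (2) is nonconvex and may have infinitely many constraints. We never solve it, but our policy will cost at most $V^{\rm UB}+\epsilon$.

**Lemma 1.** *Let $\pi$ be a stationary policy. If $\|x\|_1\le B-2H$ and $\|V^\pi-f_x\|_\infty\le\eta\le1$, then $V^{\rm UB}\le V^\pi(\mu_1)+2\gamma H\eta$.*

### 2.2. Coverability for Large or Infinite State Space

**Definition 1.** Let $C\ge1$ and $\zeta\ge0$. The MDP is *$(C,\zeta)$-pushforward coverable* if there is a probability measure $\nu$ with the following property. Each $P(\cdot|s,a)$ is the sum of a measure with $\nu$-density $p_{s,a}\in[0,C]$ and a nonnegative measure of mass at most $\zeta$.

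The MDP is *$C$-coverable* if some probability measure $\nu$ satisfies $\mathbb P^\pi(s_k\in\cdot)\le C\nu$ for all policies $\pi$ and times $k$, where $s_0\sim\mu_1$.

Suppose that the laws $P(\cdot|s,a)$ span a space of dimension $r$. In the closure of this family, choose $r$ probability measures whose determinant has the largest absolute value. By Cramer's rule, each law is a combination of them with coefficients in $[-1,1]$, so it is dominated by their sum. The MDP is therefore $(r,0)$-pushforward coverable. Any kernel within total variation $\zeta$ of this one is $(r,\zeta)$-pushforward coverable.

Finite-horizon problems fit our setting. For horizon $L\ge2$, include the stage $h$ in the state, set $\gamma=1-1/L$, and multiply stage-$h$ costs by $\gamma^{L-h}$. This multiplies stage-$h$ values by the same factor, and it multiplies $C$ and $d$ by $O(L)$.

## 3. The Lookahead Linear Program

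Fix a number of rounds $N\ge3$, a tolerance $\xi\in(0,1]$ and a confidence level $\delta\in(0,1)$. Set
$$
\beta=d\log\frac{9B}{\xi}+\log\frac4\delta,\qquad
M=\Big\lceil\frac{18H^2}{\xi^2}\Big(\beta+\log\frac{6N|\mathcal A|H}{\xi}\Big)\Big\rceil .
$$
We maintain a polytope $X$ with $He_1\in X\subseteq X_1$, and each decision chooses its own weights from $X$.

### 3.1. Sampled Backups

The procedure $\mathrm{Backup}(X,s)$ does the following for each action $a$. It draws a fresh batch $s^1,\dots,s^M$ from $P(\cdot|s,a)$ and solves
$$
\min_{x,z}\ \ c(s,a)+\frac\gamma M\sum_{i=1}^Mz_i\qquad\text{s.t.}\quad z_i\ge\phi(s^i)^\top x,\quad z_i\ge0,\quad x\in X. \tag{3}
$$
It returns $(a,x,v)$, where $a$ has the smallest optimal value, $x$ is a minimizer for that action, and $v$ is the value. Ties are broken by a fixed rule. Since $He_1\in X$, we have $0\le v\le1+\gamma H=H$.

Let $\pi_X$ be the randomized stationary policy that plays the returned action, and let $W_X(s)=\mathbb E[v]$.

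Let $g_x$ be $f_x$ clipped to $[0,3H]$. Call a batch *accurate* if its average of $g_x$ is within $\xi$ of $Pg_x(s,a)$ for all $x\in X_1$.

**Lemma 2.** *A batch is inaccurate with probability at most $\delta\xi/(12N|\mathcal A|H)$.*

### 3.2. From Backups to Policy Performance

The procedure $\mathrm{Rollout}(X)$ draws $s\sim\mu_1$ and repeats three steps:

1. Compute $(a,x,v)=\mathrm{Backup}(X,s)$.
2. With probability $1-\gamma$, stop.
3. Otherwise, replace $s$ by a fresh sample from $P(\cdot|s,a)$.

It returns the last triple $(\bar s,\bar a,\bar x)$ and the value $v^0$ of the first backup.

**Lemma 3.** *We have*
$$
V^{\pi_X}(\mu_1)-W_X(\mu_1)=\mathbb E\big[Hc(\bar s,\bar a)-v^0\big]\le2H\xi+H\,\mathbb E\Big[\big(P(W_X-g_{\bar x})(\bar s,\bar a)\big)_+\Big].
$$

So the policy can cost much more than $W_X(\mu_1)$ only if the chosen weights underestimate the backup at the next state. Our algorithm adds constraints against exactly this error.

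## 4. Our Formal Algorithm

**Algorithm 1 (Resolving with one-sided constraints).** The inputs are $N$, $\xi$ and $\delta$. For $t=1,\dots,N$:

1. Run $\mathrm{Rollout}(X_t)$ to obtain $(s_t,a_t,x_t)$ and $v_t^0$.
2. Draw a fresh state $s_t'\sim P(\cdot|s_t,a_t)$, and let $v_t$ be the value returned by $\mathrm{Backup}(X_t,s'_t)$.
3. Set $\ell_t=\xi\lfloor v_t/\xi\rfloor-\xi$ and
$$X_{t+1}=X_t\cap\{x:\ \phi(s_t')^\top x\ge\ell_t\}.$$

The output is the policy $\bar\pi$ that draws $t$ uniformly from $\{1,\dots,N\}$ once and then follows $\pi_{X_t}$. The algorithm also outputs the estimate
$$\widehat\Gamma=\frac1N\sum_{t=1}^N\big(Hc(s_t,a_t)-v_t^0\big).$$

Since $\ell_t\le H$, every $X_t$ contains $He_1$, so all the LPs are feasible.

The direction of the constraints is essential. For $x\in X^\circ$, a backup cannot exceed $\mathcal Tf_x\le f_x$ by more than the sampling error. Hence, with high probability, no point of $X^\circ$ is ever removed. On the other hand, each constraint rules out underestimates near a sampled state, up to a certain value level. Pushforward coverability bounds the total measure of the state-level pairs that need this treatment.

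## 5. Instance-dependent Sample Complexity

Define
$$\Gamma=\frac1N\sum_{t=1}^N\big(V^{\pi_{X_t}}(\mu_1)-W_{X_t}(\mu_1)\big).$$

**Theorem 1.** *For any MDP and any basis functions as in Section 2.1, the following hold together with probability at least $1-\delta$.*

*(a) $V^{\bar\pi}(\mu_1)\le V^{\rm UB}+\Gamma$ and $|\widehat\Gamma-\Gamma|\le H\sqrt{2\beta/N}$.*

*(b) If the MDP is $(C,\zeta)$-pushforward coverable, then*
$$\Gamma\le6H\xi+H^2\zeta+5H^2\sqrt{\frac{C\beta\log N}{N}}.$$

Part (a) gives a stopping test that does not involve $C$. Given $\epsilon\in(0,1]$, set $\xi=\epsilon/(24H)$. Run Algorithm 1 afresh for $N=4,8,16,\dots$, with confidence level $\delta/N$. Stop at the first run in which
$$\widehat\Gamma+H\sqrt{2\beta/N}\le\epsilon .$$

**Theorem 2.** *Suppose that the MDP is $(C,\zeta)$-pushforward coverable with $\zeta\le\epsilon/(4H^2)$. With probability at least $1-\delta$, this procedure stops with $N=\widetilde O(CdH^4/\epsilon^2)$, makes*
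$$\widetilde O\Big(\frac{C\,|\mathcal A|\,d^2H^9}{\epsilon^4}\Big)$$
*queries, and returns a policy with $V^{\bar\pi}(\mu_1)\le V^{\rm UB}+\epsilon$. Each decision of this policy uses $\widetilde O(|\mathcal A|dH^4/\epsilon^2)$ queries and $|\mathcal A|$ LPs. For rational data, training and each decision take time polynomial in $C$, $d$, $|\mathcal A|$, $H$, $1/\epsilon$, $\log(B/\delta)$ and the bit length of the data.*

Here $\widetilde O$ hides logarithmic factors in all parameters, including $B$ and $1/\delta$. Combining Theorem 2 with Lemma 1 gives the precise form of (1).

**Corollary 1.** *On the event in Theorem 2,*
$$V^{\bar\pi}(\mu_1)\le V^\pi(\mu_1)+\frac{2\gamma}{1-\gamma}\|V^\pi-f_x\|_\infty+\epsilon$$
*for every stationary policy $\pi$ and every $x$ with $\|x\|_1\le B-2H$ and $\|V^\pi-f_x\|_\infty\le1$.*

For optimal $\pi$, the middle term is the bound of Singh and Yee (1994) for the policy that is greedy with respect to $f_x$. Thus not knowing the weights, the kernel or $\nu$ adds only $\epsilon$ to the classical guarantee.

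Linearity is used only to bound a covering number and to make (3) an LP. The same proof applies to any function class containing the constant $H$, given an oracle for (3). In that case, $d\log(9B/\xi)$ is replaced by the logarithm of the size of a uniform $\xi/4$-net of the class.

The exponent of $C$ is optimal. This follows from the tree construction of Du et al. (2020).

**Proposition 1.** *For arbitrarily large $C$, there is a family of $(C,0)$-pushforward coverable MDPs with two actions and with $d,B,H\le\operatorname{polylog}C$ for which the following holds. Any method that meets the guarantee of Corollary 1 with $\epsilon=1/50$ and probability $1/2$ needs $\Omega(C)$ queries, counting training and one run of its policy.*

## 6. Computational Hardness beyond Pushforward Coverability

We use the local pseudorandom generator of Goldreich (2000). For a predicate $\chi:\{0,1\}^k\to\{0,1\}$ and a key $\theta\in\{0,1\}^n$, a *sample* is a pair $(S,\chi(\theta_S))$. Here $S$ is a uniform ordered $k$-tuple of distinct indices.

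**Assumption 2.** There are predicates $\chi_k$ and exponents $\sigma(k)$ with $\sigma(k)/\sqrt k\to\infty$ such that the following holds for each sufficiently large fixed $k$. Every randomized $\operatorname{poly}(n)$-time algorithm has advantage $o(1/\log n)$ in distinguishing $n^{\sigma(k)}$ independent samples under one uniform key from uniformly random pairs.

Security is conjectured even for $\sigma(k)=\Omega(k)$, for example with XOR-majority predicates (Applebaum and Lovett 2016, Applebaum and Raykov 2016).

A *polynomial-time planner* works under Assumption 1 and returns an $\epsilon$-optimal policy with probability at least $1/2$. Its training and each decision take time polynomial in $C$, $d$, $|\mathcal A|$, $B$, $1/\epsilon$ and the description length of a state.

**Theorem 3.** *Under Assumption 2, neither of the following classes has a polynomial-time planner, even for $\gamma=1/2$:*

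*(a) $C$-coverable MDPs in which $V^*$ is exactly linear in given state features;*

*(b) $(C,0)$-pushforward coverable MDPs in which $Q^*$ is exactly linear in given state-action features.*

*In both cases the features lie in $[-1,1]^d$ and the weights have $\ell_1$-norm at most $B$.*

The hard instances are layered and coverable, and $Q^*$ is linear in both cases. By Mhammedi et al. (2024), polynomially many queries suffice to solve them. The obstacle is therefore purely computational.

## 7. Concluding Remarks

Under pushforward coverability, approximating one value function is enough to compete with its policy in polynomial time. The approximation error is not amplified by the dimension or by the coverage parameter. Under Assumption 2, neither coverability nor action-value features can replace our hypotheses.

Two limitations remain. The parameter $C$ can be exponentially large, for example in high-dimensional, nearly deterministic systems. Also, we do not claim that the exponents of $d$, $H$ and $1/\epsilon$ are optimal.

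## References

- Applebaum B, Lovett S (2016) Algebraic attacks against random local functions and their countermeasures. *STOC*.
- Applebaum B, Raykov P (2016) Fast pseudorandom functions based on expander graphs. *TCC*.
- Barto A, Bradtke S, Singh S (1995) Learning to act using real-time dynamic programming. *Artificial Intelligence* 72.
- Block A, Rakhlin A, Shetty A (2024) On the performance of empirical risk minimization with smoothed data. *COLT*.
- Daniely A (2016) Complexity theoretic limitations on learning halfspaces. *STOC*.
- Daniely A, Vardi G (2021) From local pseudorandom generators to hardness of learning. *COLT*.
- de Farias D, Van Roy B (2003) The linear programming approach to approximate dynamic programming. *Operations Research* 51.
- de Farias D, Van Roy B (2004) On constraint sampling in the linear programming approach to approximate dynamic programming. *Mathematics of Operations Research* 29.
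- Du S, Kakade S, Wang R, Yang L (2020) Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
- Goldreich O (2000) Candidate one-way functions based on expander graphs. *ECCC*.
- Golowich N, Moitra A, Rohatgi D (2024) Exploration is harder than prediction. *FOCS*.
- Jiang J, Ye Y, Zong Y (2025) Adaptive resolving methods for Markov decision processes with function approximations. arXiv:2505.12037.
- Kane D, Liu S, Lovett S, Mahajan G (2022) Computational-statistical gap in reinforcement learning. *COLT*.
- Mhammedi Z, Foster D, Rakhlin A (2024) The power of resets in online reinforcement learning. *NeurIPS*.
- Munos R, Szepesvári C (2008) Finite-time bounds for fitted value iteration. *JMLR* 9.
- Rohatgi D, Foster D (2025) Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. *COLT*.
- Rust J (1997) Using randomization to break the curse of dimensionality. *Econometrica* 65.
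- Shariff R, Szepesvári C (2020) Efficient planning in large MDPs with weak linear function approximation. *NeurIPS*.
- Singh S, Yee R (1994) An upper bound on the loss from approximate optimal-value functions. *Machine Learning* 16.
- Weisz G, Amortila P, Janzer B, Abbasi-Yadkori Y, Jiang N, Szepesvári C (2021a) On query-efficient planning in MDPs under linear realizability of the optimal state-value function. *COLT*.
- Weisz G, Amortila P, Szepesvári C (2021b) Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Weisz G, Szepesvári C, György A (2022) TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. *ALT*.
- Wen Z, Van Roy B (2013) Efficient exploration and value function generalization in deterministic systems. *NeurIPS*.
- Xie T, Foster D, Bai Y, Jiang N, Kakade S (2023) The role of coverage in online reinforcement learning. *ICLR*.
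- Xie T, Jiang N (2021) Batch value-function approximation with only realizability. *ICML*.

## Appendix A. Proofs of Lemmas 1–3

**Proof of Lemma 1.** Let $f=f_x+(1+\gamma)H\eta$. Its weights lie in $X_1$. Since $(1+\gamma)H-1=2\gamma H$ and $(1+\gamma)H+1=2H$,
$$V^\pi+2\gamma H\eta\le f\le V^\pi+2H\eta\le3H.$$
Also $\mathcal TV^\pi\le V^\pi$, so
$$\mathcal Tf\le\mathcal T(V^\pi+2H\eta)\le V^\pi+2\gamma H\eta\le f.$$
Thus the weights of $f$ belong to $X^\circ$. Integrating the bound on $\mathcal Tf$ against $\mu_1$ proves the lemma. ∎

**Proof of Lemma 2.** Fix a $\xi/4$-net $\mathcal N$ of $X_1$ in the $\ell_1$-norm, with $|\mathcal N|\le(9B/\xi)^d$. Note that
$$|g_x-g_y|\le|f_x-f_y|\le\|x-y\|_1.$$
So a batch is accurate if its error is at most $\xi/2$ at every point of $\mathcal N$. By Hoeffding's inequality, this fails with probability at most $2|\mathcal N|\exp(-M\xi^2/(18H^2))$. Substituting $M$ gives the bound. ∎

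**Proof of Lemma 3.** Consider an infinite run of $\pi_X$ with states $s_k$, actions $a_k$ and backup values $v^k$, for $k\ge0$. The rollout stops at an independent time, which equals $k$ with probability $\gamma^k/H$. Therefore $H\,\mathbb E[c(\bar s,\bar a)]=V^{\pi_X}(\mu_1)$. Since $\mathbb E[v^0]=W_X(\mu_1)$, the equality follows.

Let $\bar v$ be the last backup value. Because $\mathbb E[v^{k+1}]=\mathbb E[PW_X(s_k,a_k)]$,
$$H\,\mathbb E[\bar v-\gamma PW_X(\bar s,\bar a)]=\sum_{k\ge0}\gamma^k\big(\mathbb E[v^k]-\gamma\mathbb E[v^{k+1}]\big)=W_X(\mu_1).$$
By (3), $\bar v=c(\bar s,\bar a)+\gamma Z$, where $Z$ is the batch average of $(f_{\bar x})_+$. Hence
$$V^{\pi_X}(\mu_1)-W_X(\mu_1)=\gamma H\,\mathbb E[PW_X(\bar s,\bar a)-Z].$$

We have $(f_{\bar x})_+\ge g_{\bar x}$. So $Z\ge Pg_{\bar x}(\bar s,\bar a)-\xi$ if all batches of the last backup are accurate. By Lemma 2, this fails with probability at most $\xi/(3H)$. In every case $Z\ge Pg_{\bar x}(\bar s,\bar a)-3H$. It follows that $\mathbb E[Z]\ge\mathbb E[Pg_{\bar x}(\bar s,\bar a)]-2\xi$, which proves the inequality. ∎

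## Appendix B. Proof of Theorem 1

We first state the potential argument of Xie et al. (2023) in the form we need.

**Lemma 4.** *Let $m_1,\dots,m_N$ be $[0,C]$-valued functions on a probability space $(\Omega,\lambda)$. Let the sets $D_t\subseteq\Omega$ satisfy $\sum_{j<t}\int_{D_t}m_j\,d\lambda\le\beta$ for all $t$. Then*
$$\sum_{t=1}^N\int_{D_t}m_t\,d\lambda\le2C+\sqrt{2C\beta N\log N}.$$

*Proof.* Put $S_t=\sum_{j<t}m_j$. Pointwise, $\sum_tm_t\mathbf 1\{S_t<C\}\le2C$.

If $S_t\ge C$, then $m_t/S_t\le1$, so $m_t^2/S_t\le2C\log(S_{t+1}/S_t)$. Since $S_{N+1}\le NC$, these terms sum to at most $2C\log N$. By the Cauchy–Schwarz inequality,
$$\sum_t\int_{D_t\cap\{S_t\ge C\}}m_t\,d\lambda\le(2C\log N)^{1/2}\Big(\sum_t\int_{D_t}S_t\,d\lambda\Big)^{1/2}\le\sqrt{2C\beta N\log N}.\qquad∎$$

Write $W_t=W_{X_t}$. Let $\mathcal F_t$ be the history before round $t$, and let $\mathcal G_t$ be the history just before $s'_t$ is drawn. We use four events, each with failure probability at most $\delta/4$.

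**Step 1: the benchmark stays feasible.** The first event is that all $N|\mathcal A|$ batches drawn in step 2 of Algorithm 1 are accurate. Lemma 2 bounds its failure probability.

On this event, let $x\in X^\circ\cap X_t$. Then $g_x=f_x$, so
$$v_t\le\mathcal Tf_x(s_t')+\xi\le f_x(s_t')+\xi .$$
Thus $\ell_t\le f_x(s_t')$ and $x\in X_{t+1}$. By induction, $X^\circ\subseteq X_t$ for all $t$.

For fixed $X_t$, substitute any $x\in X^\circ$ into (3) and take the expectation over a fresh batch. This gives $W_t(s)\le c(s,a)+\gamma Pf_x(s,a)$ for every $a$. Therefore $W_t(\mu_1)\le V^{\rm UB}$, and so $V^{\bar\pi}(\mu_1)\le V^{\rm UB}+\Gamma$.

By Lemma 3, the summands of $\widehat\Gamma$ have the summands of $\Gamma$ as their conditional means. They lie in $[-H,H]$, and $\beta\ge\log(8/\delta)$. The Azuma–Hoeffding inequality gives the second event, $|\widehat\Gamma-\Gamma|\le H\sqrt{2\beta/N}$. This proves (a).

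**Step 2: feasible weights rarely underestimate past backups.** Let $F_j(s,u)$ be the probability that $\mathrm{Backup}(X_j,s)$ returns a value greater than $u$. For $y$ in the net $\mathcal N$ of Appendix A, define the event
$$E_j(y)=\{v_j>f_y(s_j')+3\xi\}.$$
Its conditional probability is
$$r_j(y)=\mathbb P(E_j(y)\mid\mathcal G_j)=\int F_j\big(s,f_y(s)+3\xi\big)\,P(ds|s_j,a_j).$$
Since $(1-r)e^r\le1$, the product $\prod_{j\le t}\mathbf 1\{E_j(y)^c\}\,e^{r_j(y)}$ is a nonnegative supermartingale starting from $1$. By Ville's inequality, it ever exceeds $e^\beta$ with probability at most $e^{-\beta}$. The third event is that this happens for no $y\in\mathcal N$. Its failure probability is at most $|\mathcal N|e^{-\beta}\le\delta/4$.

Choose $y_t\in\mathcal N$ within $\xi/4$ of $x_t$. Since $x_t\in X_t$, for every $j<t$ we have
$$v_j\le\ell_j+2\xi\le f_{x_t}(s_j')+2\xi\le f_{y_t}(s_j')+3\xi .$$
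So none of $E_1(y_t),\dots,E_{t-1}(y_t)$ occurred. On the third event, it follows that
$$\sum_{j<t}r_j(y_t)\le\beta\qquad\text{for all }t. \tag{4}$$

**Step 3: passing to state-level pairs.** This step is pathwise. Let $\lambda$ be the product of $\nu$ and the uniform distribution on $[0,H]$. On $\mathcal S\times[0,H]$, define
$$m_t(s,u)=p_{s_t,a_t}(s)\,F_t(s,u)\in[0,C],\qquad D_t=\{(s,u):u>f_{x_t}(s)+4\xi\}.$$
On $D_t$ we have $u>f_{y_t}(s)+3\xi$. Since $F_j(s,\cdot)$ is nonincreasing, $\int_{D_t}m_j\,d\lambda\le r_j(y_t)$. By (4), the hypothesis of Lemma 4 holds.

For every $s$ and every $v\in[0,H]$,
$$v-g_{x_t}(s)\le4\xi+\int_0^H\mathbf 1\{f_{x_t}(s)+4\xi<u<v\}\,du .$$
Indeed, the left side is negative if $f_{x_t}(s)>3H$, and otherwise the integral is at least $(v-g_{x_t}(s)-4\xi)_+$.

Average this inequality over the value $v$ of $\mathrm{Backup}(X_t,s)$, and then over $s\sim P(\cdot|s_t,a_t)$. The part of the kernel not described by $p_{s_t,a_t}$ contributes at most $H\zeta$ to the integral term. Hence
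$$\Delta_t:=\big(P(W_t-g_{x_t})(s_t,a_t)\big)_+\le4\xi+H\zeta+H\int_{D_t}m_t\,d\lambda .$$
Lemma 4 now gives
$$\frac1N\sum_t\Delta_t\le4\xi+H\zeta+H\Big(\frac{2C}N+\sqrt{\frac{2C\beta\log N}N}\Big). \tag{5}$$

**Step 4: conclusion.** We have $\Delta_t\in[0,H]$. The Azuma–Hoeffding inequality gives the fourth event,
$$\frac1N\sum_t\mathbb E[\Delta_t\mid\mathcal F_t]\le\frac1N\sum_t\Delta_t+H\sqrt{\frac\beta{2N}}.$$
Combining this with Lemma 3 and (5),
$$\Gamma\le6H\xi+H^2\zeta+H^2\Big(\frac{2C}N+\sqrt{\frac{2C\beta\log N}N}+\sqrt{\frac\beta{2N}}\Big).$$
If $C\le N$, the bracket is at most $5\sqrt{C\beta\log N/N}$. If $C>N$, then (b) follows from $\Gamma\le H$. ∎

## Appendix C. Proof of Theorem 2

The confidence levels $\delta/N$ sum to $\delta/2$. So Theorem 1 holds for all runs with probability at least $1-\delta/2$.

In the run with $N$ rounds, a rollout makes more than $1+H\log(N^2/\delta)$ backups with probability at most $\delta/N^2$. With probability at least $1-\delta/2$, no rollout in any run does so. We work on the intersection of these two events.

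By Theorem 1(a), a run that passes the test has $\Gamma\le\epsilon$. Its policy therefore costs at most $V^{\rm UB}+\epsilon$.

By both parts of Theorem 1, the tested quantity is at most
$$\frac\epsilon2+5H^2\sqrt{\frac{C\beta\log N}N}+2H\sqrt{\frac{2\beta}N}.$$
Since $\beta=\widetilde O(d)$, the test passes by the time $N=\widetilde O(CdH^4/\epsilon^2)$.

Each round makes $\widetilde O(H)$ backups. Each backup uses $|\mathcal A|M=\widetilde O(|\mathcal A|dH^4/\epsilon^2)$ queries. Multiplying these bounds and summing over the runs gives the query bound.

Finally, (3) can be written with $O(d+M)$ variables and $O(d+M+N)$ constraints. The numbers $\ell_t$ are multiples of $\xi$ in $[-\xi,H]$, so their bit length does not grow with $t$. Each LP is therefore solvable in polynomial time. ∎

## Appendix D. Proof of Proposition 1

Take a deterministic binary tree of depth $L\ge2$, started at its root, and let $\gamma=1-1/L$. One hidden leaf leads to a goal state. The goal and all other leaves lead to an absorbing sink. The cost is $0$ at the goal and $1$ elsewhere.

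With $\nu$ uniform, we may take $C=|\mathcal S|=2^{L+1}+1$. We have $V^*=H-w$, where $w$ takes values in $[0,1]$ and is supported on the $L+2$ states of the path to the goal. At the root, $w=\gamma^{L+1}\ge1/8$.

By Hoeffding's inequality, there are vectors $\psi(s)\in\{\pm1\}^D$, with $D=O(L^5)$, such that
$$|\psi(s)^\top\psi(s')|\le\frac D{100L(L+2)}\qquad\text{for }s\ne s'.$$
Use the features $\phi=(1,\psi)$, which do not depend on the hidden leaf. The function
$$H-\frac1D\sum_{s'}w(s')\,\psi(s')^\top\psi(\cdot)$$
has weights of $\ell_1$-norm $O(L)$ and approximates $V^*$ within $1/(100L)$.

The required policy thus loses at most $1/25$, so it reaches the goal with probability at least $1/8-1/25$. Only a transition from the hidden leaf distinguishes the instances. For a uniformly hidden leaf, $q$ transitions find it with probability at most $q/2^L$. Hence $q=\Omega(2^L)$. ∎

## Appendix E. Proof of Theorem 3

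The notation in this appendix is local. The constants $J$ and $k$, and the number of layers $L=O(\log n)$, are fixed in Section E.3. Asymptotic statements refer to $n\to\infty$.

### E.1. The construction

Put $v_j=4^{j-J}$ for $0\le j\le J$, and put $\omega=v_0/8$. Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil(J+3)\sqrt k\rceil$, and define
$$p(z)=\Big(\frac{T_m(z/k)}{T_m(1+1/k)}\Big)^2 .$$
For $k\ge2$ we have $T_m(1+1/k)\ge\frac12(1+\sqrt{2/k})^m\ge2^{J+2}$. Therefore
$$p(k+1)=1,\qquad 0\le p(i)\le\omega\quad\text{for }i=0,\dots,k.$$
Set $G=n^{2m}$.

**Ciphertexts.** Draw independent uniform keys $\theta^0,\dots,\theta^L\in\{0,1\}^n$, each conditioned to have at least $n/3$ ones. A layer-$h$ encryption of a bit $b$ is a pair $u=(S,y)$, where $S$ is uniform and $y=\chi_k(\theta^h_S)\oplus b$. Its *index* is
$$i_h(u)=\sum_{r\in S}\theta^h_r+\mathbf 1\{y\ne\chi_k(1,\dots,1)\}\in\{0,\dots,k+1\}.$$
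Say that $u$ *fires* if its index is $k+1$. An encryption of $0$ never fires. An encryption of $1$ fires exactly when $\theta^h_S$ is all ones, which has probability at least $4^{-k}$ for large $n$.

**States.** There are two special states, a goal and an absorbing sink. The goal leads to the sink. The cost is $0$ at the goal and $1$ everywhere else.

A *token* $(h,j,u)$ consists of a layer $h\le L$, a level $j\le J$ and a layer-$h$ ciphertext $u$. Define
$$w(h,j,u)=2^{-h}\big(\omega+(v_j-\omega)\,p(i_h(u))\big).$$
This equals $2^{-h}v_j$ if $u$ fires. Otherwise it lies in $[2^{-h}\omega,\,2^{1-h}\omega]$.

*Arriving* at a token produces a state as follows.

- If $h=L$, or if $j=J$ and $u$ fires, the state is the goal with probability $w(h,j,u)$ and the sink otherwise.
- In all other cases, the state is $(h,j,u,\tau)$, where $\tau$ is a freshly drawn table.

The table has one entry for each triple $(i,g,r)\in\{0,\dots,k+1\}\times[G]\times[n]$. To draw it, choose a hidden *mark* $g^*$ uniformly from $[G]$. Entry $(i,g,r)$ is an independent layer-$(h+1)$ encryption of the bit $\mathbf 1\{(i,g)=(i_h(u),g^*)\}$. We condition the table on having a firing entry, an event of probability $1-e^{-\Omega(n)}$.

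The initial state is produced by arriving at $(0,0,u)$, where $u$ is a fresh encryption of $0$.

**Actions.** The actions are the table positions $(i,g,r)$. Let $u'$ be the chosen entry.

- If $i=k+1$ and $j<J$, the process arrives at $(h+1,j+1,u')$.
- If $i=k+1$ and $j=J$, it goes to the sink.
- If $i\le k$, it arrives at $(h+1,0,u')$ with probability
$$\rho_{j,i}=\frac{4\big(\omega+(v_j-\omega)p(i)\big)}{v_0}\le1,$$
and otherwise goes to the sink.

### E.2. Realizability and coverability

Give each table state the $w$-value of its token, and set $w(\text{goal})=1$ and $w(\text{sink})=0$. Arriving at a token then produces a state whose expected $w$-value is that of the token.

We claim that $V^*=2-w$. The Bellman equation holds at the goal and at the sink. At a table state $s=(h,j,u,\tau)$, it reads $w(s)=\max_a\frac12Pw(s,a)$. There are two kinds of action.

- If the chosen entry does not fire, then $\frac12Pw(s,a)\le2^{-h-1}\omega<w(s)$.
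- If it fires, then it encrypts $1$, so $i=i_h(u)$. For $i=k+1$, the ciphertext $u$ fires, so $j<J$ and $\frac12Pw(s,a)=2^{-h-2}v_{j+1}=w(s)$. For $i\le k$, we get $\frac12Pw(s,a)=2^{-h-2}\rho_{j,i}v_0=w(s)$.

Some entry fires, so the claim holds.

The value $w(h,j,u)$ is a multilinear polynomial of degree at most $2m$ in $\theta^h$. Its coefficients are bounded by a constant and can be computed without the keys. Use these coefficients, rescaled, as features, together with the constant feature. The monomials of the keys then give the weights, so $V^*$ is exactly linear with $d,B=O(LG)$. The function $Q^*$ is linear in the same way, since at a table state $Pw(s,a)$ is a known multiple of the value of the next token.

For (a), let $\mathcal U$ be the set of all pairs $(S,y)$. A given entry of a fresh table equals a given $u$ with probability at most $4/|\mathcal U|$. So any policy arrives at a given token with probability at most $4|\mathcal A|/|\mathcal U|$. The law of the new table depends only on the token. Summing over tokens shows that the MDP is $C$-coverable with
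$$C=4|\mathcal A|L(J+1)+2.$$

For (b), delete $u$ from every table state. Transitions out of such a state depend only on $(h,j,\tau)$ and the keys, so the result is an MDP with the same linear $Q^*$. Each transition law is now a mixture of the goal, the sink and the table laws indexed by $(h,j,i_h(u))$. This MDP is therefore $(C,0)$-pushforward coverable with
$$C=L(J+1)(k+2)+2.$$

### E.3. No efficient planner finds the goal

In both cases, $C$, $d$, $B$, $|\mathcal A|$ and the length of a state are at most $G^2$ for large $n$.

Suppose that a polynomial-time planner exists. Run it with $\epsilon=\omega/2$, and then run its policy once, until the sink is reached. For large $n$, this experiment makes at most $G^\kappa$ transitions, where the integer $\kappa$ depends only on the planner.

Set $J=\kappa+1$. Choose $k$ so large that $\sigma(k)\ge2m(\kappa+2)$, which is possible because $m=O(\sqrt k)$. Set $L=\lceil(\kappa+1)\log_2G\rceil$.

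We have $V^*(\mu_1)\le2-\omega$, while every policy satisfies $V^\pi(\mu_1)\ge2-\mathbb P^\pi(\text{goal})$. So the experiment observes the goal with probability at least $\omega/4$, a positive constant. We show that this probability is $o(1)$.

Record, for each arrival, the earlier state and the action that produced it. Let $\mathcal B$ be the event that, for some arrival at level $J$, each of the last $J$ actions in its ancestry used the mark of its table.

A firing token at level $J$ implies $\mathcal B$. Indeed, a token at a positive level comes from an action with $i=k+1$. If the token fires, then it encrypts $1$, so that action used the mark and the parent's ciphertext also fires. Repeating this argument $J$ times gives $\mathcal B$.

Now modify the experiment in three ways:

1. Remove the conditioning on keys and tables.
2. Send every arrival at layer $L$ to the sink.
3. Let every arrival at an earlier layer produce a table state.

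The two experiments can be coupled to agree until a firing token at level $J$ appears, except with probability
$$(G^\kappa+L+1)\,e^{-\Omega(n)}+G^\kappa2^{-L}=o(1).$$
The modified experiment never reaches the goal. It therefore suffices to show that $\mathbb P(\mathcal B)=o(1)$ in the modified experiment.

For $0\le h\le L+1$, let hybrid $h$ replace all ciphertexts in layers $h,\dots,L$ by uniform elements of $\mathcal U$. Hybrid $L+1$ is the modified experiment. Given challenge pairs $(S,y)$, a distinguisher proceeds as follows.

- It draws all marks, and the keys of the layers below $h$. These determine the plaintext bits in layers up to $h$.
- It encrypts a layer-$h$ bit $b$ as $(S,y\oplus b)$, using a new challenge pair each time.
- It uses uniform ciphertexts in later layers, and it outputs whether $\mathcal B$ occurs.

The distinguisher never needs $\theta^h$. In the modified experiment, the index of a layer-$h$ ciphertext affects only the plaintexts in layer $h+1$, and those ciphertexts have been replaced. It simulates hybrid $h+1$ on true samples and hybrid $h$ on uniform pairs. It runs in $\operatorname{poly}(n)$ time and uses at most $G^{\kappa+2}\le n^{\sigma(k)}$ pairs.

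Choose $h$ uniformly from $\{0,\dots,L\}$ and apply Assumption 2. The probabilities of $\mathcal B$ in hybrids $0$ and $L+1$ then differ by at most $(L+1)\cdot o(1/\log n)=o(1)$.

In hybrid $0$, the marks are independent of everything the planner sees. The $J$ tables in the ancestry of an arrival are distinct, so a union bound gives
$$\mathbb P(\mathcal B)\le G^\kappa G^{-J}=1/G.$$
Thus the goal is observed with probability $o(1)$, a contradiction. A planner for (b) sees only part of each state, so the same argument applies to it. ∎
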